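# A Short Derivation of the Asymptotics of Quantile-Based Estimation in the Mittag-Leffler Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The return times of the fractional Poisson process follow a Mittag-Leffler distribution with tail parameter $\beta\in(0,1]$ and a scale parameter. Mendel and Fried (2025) estimate both by fitting the distribution function at a few empirical quantiles. They derive consistency and asymptotic normality under conditions on partial derivatives, which they conjecture to hold for suitably chosen quantiles. We give a short proof that needs none of these conditions. For independent, identically distributed observations and any fixed set of at least two distinct quantile levels, the estimator is strongly consistent, and it is asymptotically normal if $\beta<1$. For $\beta=1$ a normal limit is impossible, and we determine the actual limit. The proof rests on one monotonicity property, obtained from Chebyshev's covariance inequality. This property also shows that the original conditions always hold, which confirms the conjecture.

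***Keywords*** — asymptotic normality; consistency; fractional Poisson process; Mittag-Leffler distribution; quantiles

## 1. Introduction

The fractional Poisson process (Repin and Saichev, 2000) is a renewal process with Mittag-Leffler return times, and it serves as a model for events that cluster in time. Cahoy et al. (2010) estimate its parameters from logarithmic moments, and Hees et al. (2021) also use maximum likelihood. Mendel and Fried (2025) introduced the quantile-based (QB) estimator as a fast and robust alternative.

The asymptotic analysis of Mendel and Fried (2025) is the closest earlier work. They solve the first-order equations locally with the implicit function theorem, expand a Jacobian determinant, and apply a delta method for implicitly defined variables. This produces three conditions on the partial derivatives of the distribution function. To verify them, they distinguish three cases and study the sign of the derivative with respect to the tail parameter. For small arguments they sharpen a series estimate of Ashurov and Sulaymonov (2025). For large arguments they rely on numerical and asymptotic evidence, so the validity of the conditions remains a conjecture.

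We consider the *ratio* of the two partial derivatives and show that it is strictly monotone. This one fact replaces the determinant expansion, the case distinction, the series estimates and the numerical step. It also controls the global minimizer of the criterion, which a local argument does not reach.

The tools are classical. The Mittag-Leffler distribution is a mixture of exponential distributions (Gorenflo and Mainardi, 1997), and we parametrize the mixture as in the simulation formula of Kozubowski and Rachev (1999); see also Fulger et al. (2008). The passage from a monotone ratio of derivatives to monotone ratios of quantiles is the criterion of Saunders and Moran (1978). The linearization of the estimator is standard, and its form at the boundary follows the pattern of Chernoff (1954) and Self and Liang (1987). Our contribution is the observation that in this parametrization the monotonicity reduces to the fact that the cotangent decreases, and that this suffices for the whole theorem.

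Section 2 states the result and relates it to the earlier conditions, and Section 3 concludes. The complete proof is in the appendix.

## 2. Methodology

### 2.1. The Quantile-Based Estimator and Its Limit Behavior

For $\theta=(\beta,\sigma)^\top\in\Theta=(0,1]\times(0,\infty)$, the Mittag-Leffler distribution function (Pillai, 1990) is

$$
F_\theta(x)=G_\beta(x/\sigma),\qquad G_\beta(x)=1-\sum_{k=0}^\infty\frac{(-1)^k x^{\beta k}}{\Gamma(1+\beta k)},\qquad x>0. \tag{1}
$$

We write $f_\theta$ and $g_\beta$ for the densities of $F_\theta$ and $G_\beta$.

Let $X_1,X_2,\dots$ be independent with distribution function $F_{\theta_0}$, where $\theta_0=(\beta_0,\sigma_0)^\top\in\Theta$. Fix $r\ge2$ levels $0<\alpha_1<\dots<\alpha_r<1$. Denote by $q_i$ the $\alpha_i$-quantile of $F_{\theta_0}$ and by $\hat q_{n,i}$ the empirical $\alpha_i$-quantile of $X_1,\dots,X_n$. The QB estimator $\hat\theta_n=(\hat\beta_n,\hat\sigma_n)^\top$ is any measurable choice of a minimizer over $\Theta$ of

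$$
S_n(\theta)=\sum_{i=1}^r\bigl(F_\theta(\hat q_{n,i})-\alpha_i\bigr)^2 .
$$

It is defined arbitrarily if no minimizer exists.

Let $D$ be the $r\times2$ matrix whose $i$-th row is $(\partial_\beta F_\theta(q_i),\partial_\sigma F_\theta(q_i))$ at $\theta=\theta_0$, and put

$$
A=D^\top D,\qquad \Omega_{ij}=\min(\alpha_i,\alpha_j)-\alpha_i\alpha_j,\qquad V=A^{-1}D^\top\Omega D A^{-1}.
$$

**Main result.** *In this setting, any two rows of $D$ are linearly independent, $V$ is positive definite, and the following statements hold with $\xi=(\xi_1,\xi_2)^\top\sim\mathcal N(0,V)$.*

*(i) Almost surely, $S_n$ attains its minimum for all large $n$, and $\hat\theta_n\to\theta_0$.*

*(ii) If $\beta_0<1$, then $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\xi$.*

*(iii) If $\beta_0=1$, then $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\xi-\max(\xi_1,0)\,(1,\,-A_{12}/A_{22})^\top$.*

The proof, given in Section A.1, uses the following property, which is established independently in Section A.2. For every $\beta\in(0,1]$, the density $g_\beta$ is positive on $(0,\infty)$, and

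$$
\rho_\beta(x)=\frac{\partial_\beta G_\beta(x)}{x\,g_\beta(x)}\quad\text{is strictly increasing in }x>0. \tag{2}
$$

### 2.2. Relation to the Earlier Conditions

Let $d_\beta$ and $d_\sigma$ be the columns of $D$. For consistency, Mendel and Fried (2025) assume that some $2\times2$ minor of $D$ is nonzero. For asymptotic normality they add two conditions, which in vector form read

$$
\|d_\beta\|^2d_\sigma\ne(d_\beta^\top d_\sigma)\,d_\beta
\qquad\text{and}\qquad
\|d_\sigma\|^2d_\beta\ne(d_\beta^\top d_\sigma)\,d_\sigma .
$$

They conjecture that all three hold if one level is below $0.1797$ and another is above $0.5935$. Each condition follows from the linear independence of $d_\beta$ and $d_\sigma$. The conjecture is therefore true, and the two thresholds can be dropped.

Their covariance matrix $J^{-1}H\Sigma H^\top(J^{-1})^\top$ equals $V$. Indeed, with $\Phi=\operatorname{diag}(f_{\theta_0}(q_i))$, their matrices are $J=2A$, $H=2D^\top\Phi$ and $\Sigma=\Phi^{-1}\Omega\Phi^{-1}$. Since $V$ is continuous in $\theta_0$, their plug-in confidence intervals have the nominal asymptotic level whenever $\beta_0<1$.

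Their statement of asymptotic normality does not exclude $\beta_0=1$. In that case it cannot hold for the estimator as defined, because $\hat\beta_n\le1$ while $V_{11}>0$. Statement (iii) supplies the correct limit.

## 3. Summary and Conclusion

For independent, identically distributed Mittag-Leffler observations, any fixed choice of two or more distinct levels makes the QB estimator strongly consistent, and asymptotically normal when $\beta_0<1$. The choice of levels affects only the efficiency. These results concern the global minimizer of the unweighted criterion. We make no claim about the kernel-weighted seasonal version of Mendel and Fried (2025), or about the output of a particular numerical optimizer.

## References

Ashurov, R. and Sulaymonov, I. (2025). Monotonicity in the parameter of the Mittag-Leffler function and determining the fractional exponent of the subdiffusion equation. arXiv:2501.01724.

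Cahoy, D. O., Uchaikin, V. V. and Woyczynski, W. A. (2010). Parameter estimation for fractional Poisson processes. *Journal of Statistical Planning and Inference* 140, 3106–3120.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* 25, 573–578.

Fulger, D., Scalas, E. and Germano, G. (2008). Monte Carlo simulation of uncoupled continuous-time random walks yielding a stochastic solution of the space-time fractional diffusion equation. *Physical Review E* 77, 021122.

Gorenflo, R. and Mainardi, F. (1997). Fractional calculus: integral and differential equations of fractional order. In *Fractals and Fractional Calculus in Continuum Mechanics*, Springer, 223–276.

Hees, K., Nayak, S. and Straka, P. (2021). Statistical inference for inter-arrival times of extreme events in bursty time series. *Computational Statistics & Data Analysis* 155, 107096.

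Kozubowski, T. J. and Rachev, S. T. (1999). Univariate geometric stable laws. *Journal of Computational Analysis and Applications* 1, 177–217.

Mainardi, F. (2014). On some properties of the Mittag-Leffler function $E_\alpha(-t^\alpha)$, completely monotone for $t>0$ with $0<\alpha<1$. *Discrete and Continuous Dynamical Systems B* 19, 2267–2278.

Mendel, M. and Fried, R. (2025). Parameter estimation and seasonal modification of the fractional Poisson process with application to vorticity extremes over the North Atlantic. arXiv:2511.08081, version dated June 2026.

Pillai, R. N. (1990). On Mittag-Leffler functions and related distributions. *Annals of the Institute of Statistical Mathematics* 42, 157–161.

Repin, O. N. and Saichev, A. I. (2000). Fractional Poisson law. *Radiophysics and Quantum Electronics* 43, 738–741.

Saunders, I. W. and Moran, P. A. P. (1978). On the quantiles of the gamma and F distributions. *Journal of Applied Probability* 15, 426–432.

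Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association* 82, 605–610.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

## A. Appendix

By Stirling's formula, the series in (1) converges locally uniformly for $\operatorname{Re}\beta>0$ and complex $\ln x$. Hence $G_\beta(x)$ is real analytic in $(\beta,x)\in(0,\infty)^2$, and derivatives at $\beta=1$ are ordinary derivatives.

### A.1. Consistency and Limit Distribution

Since $f_{\theta_0}$ is positive and continuous, the standard results on empirical quantiles apply (Serfling, 1980, Section 2.3). Almost surely $\hat q_{n,i}\to q_i$ for all $i$, and

$$
\Bigl(\sqrt n\,f_{\theta_0}(q_i)\,(\hat q_{n,i}-q_i)\Bigr)_{i=1}^r\xrightarrow{d}\mathcal N(0,\Omega). \tag{A-1}
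$$

**Rank.** By (1), the $i$-th row of $D$ is

$$
q_if_{\theta_0}(q_i)\,\bigl(\rho_{\beta_0}(q_i/\sigma_0),\;-1/\sigma_0\bigr).
$$

By (2), no two rows are proportional. So $A$ is invertible. The Brownian bridge covariance $\Omega$ is positive definite, and therefore so is $V$.

**Consistency.** Let $Q_\beta(a)$ be the $a$-quantile of $G_\beta$. Because $g_\beta>0$, it is continuously differentiable in $(\beta,a)$. Differentiating $G_\beta(Q_\beta(a))=a$ gives $\partial_\beta\ln Q_\beta(a)=-\rho_\beta(Q_\beta(a))$. By (2), for $0<a<b<1$,

$$
R_\beta(a,b)=\frac{Q_\beta(b)}{Q_\beta(a)}\quad\text{is strictly decreasing in }\beta\in(0,1]. \tag{A-2}
$$

Fix an outcome with $\hat q_{n,i}\to q_i$ for all $i$, so that $S_n(\theta_0)\to0$. Choose arbitrary points $\theta_n=(\beta_n,\sigma_n)^\top$ in the sets

$$
K_n=\{\theta\in\Theta: S_n(\theta)\le S_n(\theta_0)\}.
$$

Then $a_n=F_{\theta_n}(\hat q_{n,1})\to\alpha_1$ and $b_n=F_{\theta_n}(\hat q_{n,r})\to\alpha_r$. The scale cancels in a ratio of quantiles, so

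$$
R_{\beta_n}(a_n,b_n)=\frac{\hat q_{n,r}}{\hat q_{n,1}}\longrightarrow\frac{q_r}{q_1}=R_{\beta_0}(\alpha_1,\alpha_r).
$$

If $0<\gamma<\beta_0$, then $R_\gamma(a_n,b_n)\to R_\gamma(\alpha_1,\alpha_r)$, which is a strictly larger limit by (A-2). Applying (A-2) at $(a_n,b_n)$ gives $\beta_n>\gamma$ for large $n$. In the same way, $\beta_n<\gamma$ for large $n$ if $\beta_0<\gamma\le1$. Thus $\beta_n\to\beta_0$, and then $\sigma_n=\hat q_{n,1}/Q_{\beta_n}(a_n)\to\sigma_0$.

As the points were arbitrary, $K_n$ eventually lies in any given compact neighborhood of $\theta_0$ in $\Theta$. Being closed and nonempty, $K_n$ is then compact, so $S_n$ attains its minimum. Every minimizer belongs to $K_n$, which proves (i).

**Limit distribution.** Put $m_n(\theta)=(F_\theta(\hat q_{n,i})-\alpha_i)_{i=1}^r$ and $U_n=\sqrt n(\hat\theta_n-\theta_0)$. By (A-1) and the delta method, $Z_n=\sqrt n\,m_n(\theta_0)\xrightarrow{d}\mathcal N(0,\Omega)$.

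Let $D_n$ be the Jacobian of $m_n$ at $\hat\theta_n$, and let $\bar D_n$ be the average of the Jacobian along the segment from $\theta_0$ to $\hat\theta_n$. Then $\sqrt n\,m_n(\hat\theta_n)=Z_n+\bar D_nU_n$. By (i), both matrices tend to $D$ almost surely, so $A_n=D_n^\top\bar D_n\to A$ is eventually invertible. It follows that

$$
\tfrac{\sqrt n}{2}\,\nabla S_n(\hat\theta_n)=D_n^\top(Z_n+\bar D_nU_n)=A_n(U_n-\xi_n),
\qquad \xi_n:=-A_n^{-1}D_n^\top Z_n\xrightarrow{d}\xi, \tag{A-3}
$$

where the convergence is Slutsky's theorem.

If $\beta_0<1$, then $\hat\theta_n$ is eventually an interior minimizer. The gradient vanishes and $U_n=\xi_n$, which proves (ii).

If $\beta_0=1$, then $U_{n,1}\le0$. At the minimizer, $\partial_\sigma S_n=0$ and $\partial_\beta S_n\le0$, with equality unless $U_{n,1}=0$. Since $(A_n^{-1})_{11}>0$ eventually, (A-3) yields

$$
U_n=\xi_n-t_nv_n,\qquad v_n=\frac{A_n^{-1}(1,0)^\top}{(A_n^{-1})_{11}}\longrightarrow\begin{pmatrix}1\\-A_{12}/A_{22}\end{pmatrix},
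$$

with $t_n\ge0$ and $t_nU_{n,1}=0$. The first coordinate reads $U_{n,1}=\xi_{n,1}-t_n\le0$, and these relations force $t_n=\max(\xi_{n,1},0)$. This proves (iii). $\square$

### A.2. Monotonicity of $\rho_\beta$

**The case $\beta<1$.** We start from the classical representation (Mainardi, 2014, equations (2.12) and (2.13))

$$
1-G_\beta(x)=\frac{\sin\beta\pi}{\pi}\int_0^\infty\frac{e^{-xt}}{t^\beta+2\cos\beta\pi+t^{-\beta}}\,\frac{dt}{t},\qquad x>0,
$$

and substitute

$$
t=T(u)=\left(\frac{\sin\beta\pi u}{\sin\beta\pi(1-u)}\right)^{1/\beta},\qquad 0<u<1.
$$

With $p=\sin(\beta\pi u)\sin(\beta\pi(1-u))$, the addition formulas give $T^\beta+2\cos\beta\pi+T^{-\beta}=(\sin\beta\pi)^2/p$ and

$$
\partial_u\ln T=\pi\bigl(\cot\beta\pi u+\cot\beta\pi(1-u)\bigr)=\frac{\pi\sin\beta\pi}{p}>0. \tag{A-4}
$$

So $T$ increases strictly from $0$ to $\infty$, and the representation becomes

$$
1-G_\beta(x)=\int_0^1e^{-xT(u)}\,du. \tag{A-5}
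$$

Now put $L=\partial_\beta\ln T$. The cotangent has a negative derivative on $(0,\pi)$, so differentiating (A-4) in $\beta$ shows that $\partial_uL<0$. Thus **$T$ is strictly increasing in $u$, and $L$ is strictly decreasing in $u$.**

Differentiating (A-5) gives $g_\beta(x)=\int_0^1Te^{-xT}du>0$ and $\partial_\beta G_\beta(x)=x\int_0^1LTe^{-xT}du$. Hence

$$
\rho_\beta(x)=\frac{\int_0^1L\,Te^{-xT}\,du}{\int_0^1Te^{-xT}\,du}=\operatorname{E}L(W),
$$

where $W$ has density proportional to $Te^{-xT}$ on $(0,1)$. Let $\tilde W$ be an independent copy of $W$. The quotient rule and the opposite monotonicity of $L$ and $T$ give Chebyshev's covariance inequality in the form

$$
\rho_\beta'(x)=-\operatorname{Cov}\bigl(L(W),T(W)\bigr)
=-\tfrac12\operatorname{E}\Bigl[\bigl(L(W)-L(\tilde W)\bigr)\bigl(T(W)-T(\tilde W)\bigr)\Bigr]>0 .
$$

To justify the differentiations under the integral, note that

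$$
\beta L=-\ln T+\pi u\cot\beta\pi u-\pi(1-u)\cot\beta\pi(1-u).
$$

Therefore $|L|\le C(1+|\ln T|)$, uniformly in $u$ and locally uniformly in $\beta\in(0,1)$. The functions $t^ke^{-xt}(1+|\ln t|)$ with $k=1,2$ are bounded in $t>0$, locally uniformly in $x>0$. All integrands are thus locally uniformly bounded, and dominated convergence applies.

**The case $\beta=1$.** Here $g_1(x)=e^{-x}>0$. The function $\rho_1$ is the pointwise limit of $\rho_\beta$ as $\beta\uparrow1$, so it is nondecreasing. By (1), $\rho_1(x)=\ln x+O(1)$ as $x\downarrow0$, so it is not constant. Being analytic on $(0,\infty)$, it is constant on no interval, and hence it is strictly increasing. This completes the proof of (2). $\square$
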